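\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\BR}{\mathcal B}
\newcommand{\Rg}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
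\DeclareMathOperator{\Err}{Err}

\title{The consensus-based algorithm in non-convex\\ multiplayer games without pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-convex game need not have a pure Nash equilibrium. We study what the consensus-based algorithm of Chenchene, Huang and Qiu does in that case, when it is run with $N$ particles per player, a small time step and a large weight parameter. The swarms do not collapse. If the best-response dynamics has a globally stable, non-degenerate rest point, each consensus point switches rapidly between the best responses of its player, and the switching frequencies converge. Their limit is a mixed Nash equilibrium whenever the costs are affine in each opponent's strategy. Each swarm converges to a product of Student $t$ laws with $1+2\lambda/\sigma^2$ degrees of freedom, where the drift and diffusion parameters $\lambda,\sigma>0$ are arbitrary. The algorithm first leaves this state at time $N^{2\lambda/\sigma^2+o(1)}$. We apply the results to zero-sum games with non-convex private costs, including one in which the usual mean-field equation converges to a point that is not an equilibrium.
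\end{abstract}
{\small {\bf Keywords:} Non-convex games, mixed Nash equilibrium, swarm optimization, fictitious play, Student distribution, metastability.}

\section{Introduction}

Fixed costs, indivisible goods and adversarial training all lead to games in which a player's cost is not convex in that player's own decision. Consider $M\ge2$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\R^d$ and pays $\TE_m(x_m;\bx_{-m})$, where $\bx_{-m}$ collects the choices of the opponents. Without convexity a best response can jump from one well of the cost to another, and there may be no point at which all players are satisfied. On compact strategy sets, existence is restored by letting the players randomize \cite{Glicksberg}.

\begin{definition}
Compactly supported probability measures $\pi_1,\dots,\pi_M$ on $\R^d$ form a mixed Nash equilibrium (NE) if each $\pi_m$ is concentrated on the minimizers of
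$x\mapsto\int\TE_m(x;\bx_{-m})\prod_{j\ne m}\pi_j(dx_j)$.
The NE is pure if every $\pi_m$ is a Dirac mass.
\end{definition}

Several particle methods have been designed to find mixed NE of continuous two-player zero-sum games \cite{DJMRB,PAPAL,WC}. They use gradients and represent a mixed strategy by a cloud of particles, possibly weighted. Their global behavior is delicate: the mean-field Langevin descent-ascent flow can oscillate forever, already on $\R^2$ \cite{MPV}.

Consensus-based optimization (CBO) \cite{PTTM,CCTT} is gradient-free and is designed to contract a swarm to a single point. It was extended to saddle points in \cite{HQR} and to sequential min-max problems in \cite{BHQ}. Chenchene, Huang and Qiu \cite{CHQ} introduced the multiplayer version. They proved that its mean-field dynamics reaches any given neighborhood of a unique pure NE, provided that $2\lambda>\sigma^2$ and that best responses are unique and have a small Lipschitz constant. Huang and Warnett \cite{HW} justified the mean-field limit on bounded time intervals, for a fixed weight parameter $\alpha$. For a two-player version with cutoff, Bayraktar, Ding, Ekren and Zhou \cite{BDEZ} made this limit uniform in time when $\lambda/\sigma^2$ is exponentially large in $\alpha$, a condition that forces collapse. For minimization problems, collapse can be prevented by changing the noise \cite{BDP,FHKM}. We know of no earlier result connecting these methods with mixed equilibria.

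In this paper we ask \emph{what the unmodified algorithm of \cite{CHQ} computes when there is no pure NE to find}. With time step $h$ and anisotropic noise, \cite[Algorithm 1]{CHQ} reads
\begin{equation}\label{scheme}
X^{m,i}_{n+1}=X^{m,i}_n-\lambda h\,(X^{m,i}_n-c^m_n)+\sigma\sqrt h\,\diag(X^{m,i}_n-c^m_n)\,\xi^{m,i}_{n+1},\qquad m\in[M],\ i\in[N].
\end{equation}
Here $\lambda,\sigma>0$, the $\xi^{m,i}_n$ are independent standard Gaussian vectors, and the consensus points are
\begin{equation}\label{consensus}
c^m_n:=\frac{\sum_iX^{m,i}_n\exp(-\alpha\TE_m(X^{m,i}_n;\bM_n^{-m}))}{\sum_i\exp(-\alpha\TE_m(X^{m,i}_n;\bM_n^{-m}))},\qquad M^j_n:=\frac1N\sum_iX^{j,i}_n,
\end{equation}
with $\bM^{-m}_n:=(M^j_n)_{j\ne m}$. We fix $\lambda,\sigma$ and work throughout in the regime
\begin{equation}\label{regime}
N\to\infty,\qquad h=h_N\to0,\qquad \alpha=\alpha_N\ge N/\sqrt h.
\end{equation}
No relation between $h$ and $N$ is imposed. The inequality holds for the values $(\alpha,N,h)=(10^7,40,10^{-4})$ and $(10^{10},10^4,10^{-3})$ used in \cite{CHQ}. With $L:=\lceil1/h\rceil$, we follow the swarm and the record of its consensus points over the last unit of time:
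\begin{equation}
\mu^m_n:=\frac1N\sum_{i=1}^N\delta_{X^{m,i}_n},\qquad \pi^m_n:=\frac1L\sum_{j=n-L}^{n-1}\delta_{c^m_j}.
\end{equation}

The answer rests on the fact that the opponents enter \eqref{consensus} through their means. Up to noise, $M^j_n$ is a discounted average of past consensus points, so the algorithm performs a form of fictitious play \cite{Brown}. This can steer the means to a point where each player has several best responses. One might expect $c^m_n$ to settle between them, after which the swarm would collapse and lose sight of all of them. Instead, the sampling noise in $\bM^{-m}_n$ breaks the tie at almost every step, and $c^m_n$ keeps jumping from one best response to another. The drift in \eqref{scheme} feels only the average of these jumps, but the diffusion also feels their variance. The limit equation is therefore
\begin{equation}\label{PDE}
\partial_t\rho^m_t=\lambda\nabla\cdot\big((x-\bar\eta^m_t)\rho^m_t\big)+\frac{\sigma^2}2\sum_{k=1}^d\partial_k^2\Big(\big[(x-\bar\eta^m_t)_k^2+\operatorname{Var}_k(\eta^m_t)\big]\rho^m_t\Big),
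\end{equation}
where $\eta^m_t$ is a probability measure on the current best responses, $\bar\eta^m_t$ is its mean, and $\operatorname{Var}_k$ is the variance of the $k$-th coordinate. The variance term is absent from the mean-field equation of \cite{CHQ}. It keeps the swarm spread out, which in turn lets the swarm keep finding all the best responses.

Put
\begin{equation}
p:=1+2\lambda/\sigma^2.
\end{equation}
Under the assumptions of Section \ref{sec2} we prove the following.
\begin{itemize}
\item If there is no pure NE, the swarms do not reach consensus (Theorem \ref{thm:no}).
\item If the best-response dynamics has a globally stable, non-degenerate rest point, then $\pi^m_n$ converges to an equilibrium distribution and $\mu^m_n$ to a product of Student laws with $p$ degrees of freedom (Theorem \ref{thm:main}). The equilibrium is a mixed NE when the costs are affine in each opponent's strategy.
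\item The first exit from this state occurs at time $N^{2\lambda/\sigma^2+o(1)}$ (Theorem \ref{thm:life}). This is the time needed for one particle to travel far enough to move the mean of its swarm.
\end{itemize}

The proofs borrow several known ideas. Fast switching is described by Young measures \cite{Young}, and a discrete scheme is compared with a differential inclusion in the spirit of \cite{BHS}. Our positivity estimate is a moving version of the mollifier argument of \cite{FKR,CHQ}. The diffusion with Student invariant law is a Pearson diffusion \cite{FS}. The tail exponent $p$ and the associated change of measure are familiar from random affine recursions \cite{Kesten,Goldie}.

Section \ref{sec2} states the assumptions, shows that ties are rare, studies the limit equation and proves the three theorems. Section \ref{sec3} treats a one-dimensional example and a class of zero-sum games. Three technical proofs are given in the Appendix.

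\section{Global convergence}\label{sec2}

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\langle x\rangle=(1+|x|^2)^{1/2}$, and denote the Wasserstein distances by $W_q$. Constants $C$ do not depend on $N$, and $\mathcal F_n$ is generated by the initial data and the noise up to step $n$.

\paragraph{Assumptions.} For some $R>0$ let $Q:=[-R,R]^d$ and $Q_+:=[-R-1,R+1]^d$. The initial particles of player $m$ are i.i.d.\ and independent of the noise. Their law $\rin^m$ has support $\R^d$, a finite $p$-th moment and mean in $Q$. The costs are continuous, and we use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There is $\TE_\infty>0$ such that the regret
$\Rg_m(x;\by):=\TE_m(x;\by)-\min_{Q}\TE_m(\cdot;\by)$
is at least $\TE_\infty$ for all $x\notin Q$ and $\by\in Q_+^{M-1}$. We denote by $\BR_m(\by):=\{x:\Rg_m(x;\by)=0\}\subset Q$ the set of best responses.
\item\label{A2} The gradient $\nabla_{\by}\TE_m(x;\by)$ exists and is continuous in $(x,\by)$. For each $\by\in Q_+^{M-1}$ it takes distinct values at distinct points $x\in\BR_m(\by)$.
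\item\label{A3} There is $\bx^*\in Q^M$ with the following property. For each $\varepsilon>0$ there is $T$ such that every absolutely continuous solution $\bx:[0,T]\to Q^M$ of
\begin{equation}\label{BRD}
\dot x_m\in\conv\BR_m(\bx_{-m})-x_m,\qquad m\in[M],
\end{equation}
satisfies $|\bx(T)-\bx^*|\le\varepsilon$.
\item\label{A4} For each $m$ there is exactly one probability measure $\pi^*_m$ on $\BR_m(\bx^*_{-m})$ with mean $x^*_m$, and $v_{m,k}:=\operatorname{Var}_k(\pi^*_m)>0$ for all $k\in[d]$.
\end{enumerate}
Conditions \ref{A1} and \ref{A2} are in force throughout this section. Under \ref{A3} and \ref{A4} we define the probability measures
\begin{equation}\label{student}
S_m(dx)\ \propto\ \prod_{k=1}^d\big(v_{m,k}+(x-x^*_m)_k^2\big)^{-(p+1)/2}\,dx .
\end{equation}

\begin{rmk}\label{rmk:ass}
Condition \ref{A1} confines the best responses, and \ref{A2} says that the opponents can break any tie. No convexity or differentiability in a player's own variable is needed. By \ref{A4}, each $\pi^*_m$ is carried by best responses to the means of the other $\pi_j^*$. Thus $\pi^*$ is an equilibrium of the nonatomic game \cite{Schmeidler} in which each player is replaced by a population, and populations interact through their means. If $\TE_m$ is affine in each $x_j$, $j\ne m$, up to a term that does not involve $x_m$, then averaging over the opponents amounts to inserting their means, and $\pi^*$ is a mixed NE of the original game.
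\end{rmk}

Fix $q\in[1,p)$ and $0<\theta<p/q-1$. Choose $r\in(q,p)$ and $\nu\in(0,1)$ such that
\begin{equation}\label{exponents}
(1+\theta)\,r<(1-\nu)\,p .
\end{equation}
Let $U_s(x):=\sum_k\langle x_k\rangle^s$, and let $\KK$ be the set of probability measures with $\mu(U_r)\le K$, where $K$ is fixed in Lemma \ref{lem:conc}. Since $r>q$, the set $\KK$ is compact for $W_q$. For $e\in\{-1,1\}^d$, choose a continuous $\psi_e:\R^d\to[0,1]$ that is positive exactly on the corner $\{x:e_kx_k>R+2\text{ for all }k\}$, and set
\[
\Gamma(\mu):=\min_e\mu(\psi_e).
\]
Let $\tau$ be the first $n$ at which $(n+1)h>N^\theta$, or at which one of the following fails for some $m$:
\begin{gather}
\mu^m_n\in\KK,\qquad \max_iU_r(X^{m,i}_n)\le N^{1-\nu},\label{stop1}\\
c^m_n\in Q_+,\qquad M^m_n\in Q_+,\qquad\Gamma(\mu^m_n)\ge N^{-1/2}.\label{stop2}
\end{gather}
Let $\chi\ge\tau$ be the first $n$ at which some $c^m_n\notin Q_+$. Finally, put
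\[
\LL_c\varphi(x):=-\lambda(x-c)\cdot\nabla\varphi(x)+\frac{\sigma^2}2\sum_k(x-c)_k^2\,\partial_k^2\varphi(x).
\]
The first lemma controls the fluctuations of the swarms. It uses no continuity of the consensus points, which makes it uniform in $\alpha$. Its proof is in the Appendix.

\begin{lem}\label{lem:conc}
For a suitable constant $K$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $1\le s<p$. For large $N$ and all $T\ge1$, $u>0$, the probability that $U_s(X^{m,i}_n)\ge u$ for some $m,i$ and some $n\le\min(\chi,T/h)$ is at most $C_sNT/u$.
\item With probability tending to one, \eqref{stop1} holds for all $m$ and all $n\le\tau$.
\item For every $\varphi\in C_c^\infty(\R^d)$,
\[
\Err_N(\varphi):=\max_m\ \max_{n\le n'\le\min(\tau,n+L)}\Big|\mu^m_{n'}(\varphi)-\mu^m_n(\varphi)-h\sum_{j=n}^{n'-1}\mu^m_j(\LL_{c^m_j}\varphi)\Big|
\]
tends to zero in probability.
\end{enumerate}
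\end{lem}

\subsection{The Laplace principle in the presence of ties}

Let $\underline\Rg^m_n:=\min_i\Rg_m(X^{m,i}_n;\bM^{-m}_n)$. Call a particle of swarm $m$ a \emph{leader} if its regret is at most $\underline\Rg^m_n+2\alpha^{-1}\log N$. Every other particle has normalized weight at most $N^{-2}$ in \eqref{consensus}. Transferring these weights to the best particle shows that, under \eqref{stop1},
\begin{equation}\label{laplace}
\dist\big(c^m_n,\ \conv\{\text{leaders of swarm }m\}\big)\le2N^{-\nu}.
\end{equation}
We now show that the leaders are rarely split between different wells.

\begin{proposition}\label{prop:ties}
For each $\kappa\in(0,1)$ there is $\epsilon_\kappa>0$ with the following property. Call step $n$ a $\kappa$-tie if, for some $m$, we have $\underline\Rg^m_n\le\epsilon_\kappa$ and two leaders of swarm $m$ are at distance at least $\kappa$. Then, with probability tending to one, any $L$ consecutive steps contain at most $\kappa L$ steps in $[1,\tau)$ that are $\kappa$-ties.
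\end{proposition}

\begin{proof}
Fix $m$, and let $\mathcal Z$ be the compact set of $(x,x',\by)\in Q\times Q\times Q_+^{M-1}$ with $|x-x'|\ge\kappa$. Consider a point of $\mathcal Z$ with $x,x'\in\BR_m(\by)$. By \ref{A2}, there are a scalar coordinate $y_l$ of $\by$ and a product of open cubes $O\times O'\times O''$ around the point such that the ranges of $\partial_{y_l}\TE_m$ on $O\times O''$ and on $O'\times O''$ lie in two intervals at positive distance. Finitely many such products cover all these points. By compactness there is $\epsilon_\kappa<\TE_\infty/2$, common to all $m$, such that they also cover all points of $\mathcal Z$ with $\Rg_m(x;\by)+\Rg_m(x';\by)\le4\epsilon_\kappa$.

Let $N$ be so large that $2\alpha^{-1}\log N\le\epsilon_\kappa$, and suppose that swarm $m$ causes a $\kappa$-tie at step $n+1<\tau$. The two leaders have regret at most $2\epsilon_\kappa<\TE_\infty$, so they lie in $Q$. Hence, for one of our products, $O$ and $O'$ both contain a leader and
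\begin{equation}\label{gap}
\bM^{-m}_{n+1}\in O'',\qquad |g(\bM^{-m}_{n+1})|\le2\alpha^{-1}\log N,
\end{equation}
where
\[
g(\by):=\min_{i:\,X^{m,i}_{n+1}\in O}\TE_m(X^{m,i}_{n+1};\by)-\min_{i:\,X^{m,i}_{n+1}\in O'}\TE_m(X^{m,i}_{n+1};\by).
\]
On $O''$ the function $g$ is monotone in $y_l$, with difference quotients bounded away from zero independently of the particles. So, when swarm $m$ and the other coordinates of $\by$ are fixed, \eqref{gap} confines $y_l$ to an interval of length at most $C\alpha^{-1}\log N$.

Say that $y_l$ is coordinate $k$ of player $j\ne m$. Condition on $\mathcal F_n$ and on all the noise of step $n+1$ except $\{(\xi^{j,i}_{n+1})_k\}_i$. This fixes swarm $m$ and the other coordinates of $\bM^{-m}_{n+1}$. The remaining coordinate is Gaussian, and on $\{n<\tau\}$ its variance is
\[
\frac{\sigma^2h}{N^2}\sum_i(X^{j,i}_n-c^j_n)_k^2\ \ge\ \frac{\sigma^2h}{N}\,\Gamma(\mu^j_n)\ \ge\ \sigma^2hN^{-3/2}.
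\]
By \eqref{regime}, for large $N$,
\[
\PP(n+1<\tau\text{ and }n+1\text{ is a $\kappa$-tie}\mid\mathcal F_n)\le\frac{CN^{3/4}\log N}{\alpha\sqrt h}\le N^{-1/5}.
\]
Put $J:=\lceil\kappa L/2\rceil$. A given block of $L$ steps contains $J$ or more such ties with probability at most $\binom LJN^{-J/5}\le(2e\kappa^{-1}N^{-1/5})^J$. The steps before $\tau$ are covered by at most $N^\theta+1$ disjoint blocks, and $J\to\infty$. So with probability tending to one every block has fewer than $\kappa L/2$ ties. Any $L$ consecutive steps meet at most two blocks.
\end{proof}

By Lemma \ref{lem:conc}, Proposition \ref{prop:ties}, the law of large numbers and a diagonal argument, there are events $\Omega_N$ with $\PP(\Omega_N)\to1$ such that, uniformly on $\Omega_N$:
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $W_q(\mu^m_0,\rin^m)\to0$, and \eqref{stop1} holds for all $n\le\tau$;
\item\label{G2} $\Err_N(\varphi)\to0$ for each $\varphi\in C_c^2(\R^d)$;
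\item\label{G3} for each $\kappa\in\{\frac12,\frac13,\dots\}$, the bound of Proposition \ref{prop:ties} holds once $N$ is large.
\end{enumerate}
For \ref{G2}, countably many smooth $\varphi$ suffice, because $\Err_N$ is a seminorm bounded by $2\|\varphi\|_\infty+2\sup_{c\in Q_+}\|\LL_c\varphi\|_\infty$. A \emph{good sequence} is a choice of one outcome in $\Omega_N$ for each $N$ in an infinite set. Along a good sequence, all arguments are deterministic.

\subsection{The limit equation}

\begin{definition}
An evolution on a closed interval $I$ consists of continuous curves $t\mapsto\rho^m_t\in\KK$ with means $x_m(t)\in Q_+$, and measurable families of probability measures $\eta^m_t$ on $Q_+$, such that
\begin{equation}\label{weak}
\rho^m_t(\varphi)-\rho^m_s(\varphi)=\int_s^t\!\!\int\rho^m_u(\LL_c\varphi)\,\eta^m_u(dc)\,du
\end{equation}
for all $m\in[M]$, $s\le t$ in $I$ and $\varphi\in C_c^2(\R^d)$. It is a best-response evolution if, in addition, $\eta^m_t$ is concentrated on $\BR_m(\bx_{-m}(t))$ for all $m$ and almost all $t$.
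\end{definition}

Equation \eqref{weak} is the weak form of \eqref{PDE}. Smooth truncations of the coordinate functions satisfy $|\LL_c\varphi|\le C\langle x\rangle$ uniformly, so dominated convergence gives
\begin{equation}\label{mean}
\dot x_m=\lambda(\bar\eta^m_t-x_m).
\end{equation}
The diffusion in \eqref{weak} may degenerate. Nevertheless, mass in the corners is enough to refill the whole cube $Q$, whatever $\eta$ is. The proof is in the Appendix.

\begin{proposition}\label{prop:supp}
For every evolution and $s<t$ in $I$, we have $\supp\rho^m_s\subset\supp\rho^m_t$. If $\Gamma(\rho^m_s)>0$, then also $Q\subset\supp\rho^m_t$.
\end{proposition}

\begin{proposition}\label{prop:comp}
Take a good sequence and integers $0\le n_N\le\tau$. For $t\in I_N:=[-n_Nh,(\tau-n_N)h]$ put $n(t):=n_N+\lfloor t/h\rfloor$. Along a subsequence, the endpoints of $I_N$ converge to those of a closed, possibly unbounded interval $I$, and there is an evolution on $I$ with the following properties.
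\begin{enumerate}[label=(\alph*)]
\item $\mu^m_{n(t_N)}\to\rho^m_t$ in $W_q$ whenever $I_N\ni t_N\to t\in\R$, and $\mathbf 1_{I_N}dt\,\delta_{c^m_{n(t)}}\to\mathbf 1_Idt\,\eta^m_t$ vaguely.
\item On any subinterval where $\Gamma(\rho^m_t)>0$ for all $m$ and $t$, it is a best-response evolution.
\item Suppose that $I$ has a finite right endpoint $t$, and that each $\rho^m_t$ has mean in $Q$, support containing $Q$, and $\Gamma(\rho^m_t)>0$. Then $(\tau+1)h>N^\theta$ for large $N$.
\end{enumerate}
Moreover, any sequence of best-response evolutions on intervals containing $0$ has a subsequence that converges, in the sense of (a), to a best-response evolution.
\end{proposition}

\begin{proof}
(a) By \ref{G1} the swarms lie in the compact set $\KK$. By \ref{G2}, we have $|\mu^m_{n(t)}(\varphi)-\mu^m_{n(s)}(\varphi)|\le C_\varphi|t-s|+o(1)$ on bounded time intervals, and countably many $\varphi$ separate the points of $\KK$. The Arzel\`a--Ascoli argument gives locally uniform convergence to continuous curves. The measures $\mathbf 1_{I_N}dt\,\delta_{c^m_{n(t)}}$ live on $\R\times Q_+$. They have a vague limit point with time marginal $\mathbf 1_Idt$, and disintegration gives $\eta^m_t$. The functions $(t,c)\mapsto\mu^m_{n(t)}(\LL_c\varphi)$ converge locally uniformly, so \ref{G2} passes to the limit and yields \eqref{weak}.

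(b) Let $I'$ be a compact interval in the interior of the subinterval, and let $t\in I'$. By Proposition \ref{prop:supp}, $\supp\rho^m_t$ contains $Q$, and hence a best response to $\bx_{-m}(t)$. Therefore $\underline\Rg^m_{n(t)}\to0$. If $N$ is large and $n(t)$ is not a $\kappa$-tie, then \eqref{laplace} places $c^m_{n(t)}$ within $2\kappa$ of the best particle. By \ref{G3}, the $\kappa$-ties occupy a subset of $I'$ of measure at most $C\kappa$, with $C$ depending only on $I'$. Let $\varpi$ be the modulus of continuity of $\Rg_m$ on $Q_+^M$. The reverse Fatou lemma gives
\[
\int_{I'}\!\int\Rg_m(c;\bx_{-m}(t))\,\eta^m_t(dc)\,dt=\lim_N\int_{I'}\Rg_m(c^m_{n(t)};\bx_{-m}(t))\,dt\le|I'|\varpi(2\kappa)+C\kappa\max_{Q_+^M}\Rg_m .
\]
Letting $\kappa\to0$ shows that the left side vanishes, which is the best-response property.

(c) At step $\tau$ and for large $N$, the means lie in $Q_+$ and $\Gamma(\mu^m_\tau)\ge N^{-1/2}$. As in (b), $\underline\Rg^m_\tau\to0$. So the leaders lie in $Q$ by \ref{A1}, and $c^m_\tau\in Q_+$ by \eqref{laplace}. Thus \eqref{stop2} holds at $\tau$, and \eqref{stop1} holds by \ref{G1}. The only remaining reason to stop is $(\tau+1)h>N^\theta$.

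The last assertion is proved as in (a). The vanishing of the double integral in (b) is preserved in the limit.
\end{proof}

\begin{proposition}\label{prop:liou}
Assume \ref{A3} and \ref{A4}. Every best-response evolution on $(-\infty,0]$ satisfies $\rho^m_t=S_m$ for all $t$ and $\eta^m_t=\pi^*_m$ for almost all $t$. Consequently, $\rho^m_t\to S_m$ and $\int_{t-1}^t\eta^m_u\,du\to\pi^*_m$ as $t\to\infty$, uniformly over all best-response evolutions on $[0,\infty)$.
\end{proposition}

\begin{proof}
By \eqref{mean}, $x_m(t)=\lambda\int_{-\infty}^te^{-\lambda(t-u)}\bar\eta^m_u\,du\in Q$, and $t\mapsto\bx(t/\lambda)$ solves \eqref{BRD}. Each of its values is the endpoint of arbitrarily long solutions, so $\bx\equiv\bx^*$ by \ref{A3}. Then $\bar\eta^m_t=x^*_m$ by \eqref{mean}, and $\eta^m_t=\pi^*_m$ by \ref{A4}, for almost all $t$. The operator $\int\LL_c\,\pi^*_m(dc)$ in \eqref{weak} is the generator of
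\begin{equation}\label{pearson}
dY_k=-\lambda(Y-x^*_m)_k\,dt+\sigma\sqrt{(Y-x^*_m)_k^2+v_{m,k}}\;dB_k,\qquad k\in[d].
\end{equation}
For a diffusion operator with Lipschitz drift, whose diffusion matrix is $C^2$ with bounded second derivatives, the closure of the operator on $C_c^\infty$ generates a Feller semigroup \cite[Ch.~8, Thm.~2.5]{EK}. Let $P_t$ be this semigroup for \eqref{pearson}. Then \eqref{weak} extends to the domain of its generator. It follows that $u\mapsto\rho^m_u(P_{t-u}\varphi)$ is constant for $\varphi\in C_c^\infty$, that is, $\rho^m_t=\rho^m_sP_{t-s}$.

The function $f(y)=(v+y^2)^{-1-\lambda/\sigma^2}$ satisfies $\frac{\sigma^2}2((v+y^2)f)'+\lambda yf=0$. Hence $S_m$ is a stationary solution of the same equation, and $S_mP_t=S_m$. Two solutions of \eqref{pearson} with the same noise remain ordered in each coordinate, so $\EE|Y_k(t)-Y'_k(t)|=e^{-\lambda t}|Y_k(0)-Y_k'(0)|$. Thus $W_1(\rho^m_t,S_m)\le Ce^{-\lambda(t-s)}$, and we let $s\to-\infty$.

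For the second assertion, shift any sequence of evolutions by times tending to infinity, and apply the last part of Proposition \ref{prop:comp}.
\end{proof}

\subsection{Global convergence of the algorithm}

We first apply Proposition \ref{prop:comp} with $n_N=0$. The limit starts from $\rin$, so by Proposition \ref{prop:supp} all its measures have support $\R^d$. By (b) it is a best-response evolution, and by \eqref{mean} its means stay in $Q$. If $I$ were bounded, (c) would give $\tau h\to\infty$, a contradiction. We have shown:
\begin{equation}\label{start}
\parbox{0.85\linewidth}{\it Every good sequence has a subsequence along which $\tau h\to\infty$ and the swarms converge locally uniformly to a best-response evolution on $[0,\infty)$ that starts from $\rin$ and has full supports.}
\end{equation}
This already rules out consensus, with no stability assumption.

\begin{thm}\label{thm:no}
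Assume \ref{A1}, \ref{A2} and \eqref{regime}, and suppose that the game has no pure NE. Then there is $\varepsilon_1>0$ such that, for every $T<\infty$,
\[
\PP\Big(\sum_m\frac1N\sum_i|X^{m,i}_n-M^m_n|\ge\varepsilon_1\ \text{ for all }n\le T/h\Big)\to1 .
\]
\end{thm}

\begin{proof}
By \eqref{start}, it suffices to bound $\sum_mW_1(\rho^m_t,\delta_{x_m(t)})$ away from zero, uniformly over $t\ge0$ and over all best-response evolutions starting from $\rin$. Suppose that it tends to zero along some sequence of evolutions and times $t_j$. Shifting by $t_j$ and passing to the limit gives a best-response evolution with $\rho^m_0=\delta_{x_m}$ for all $m$. By Proposition \ref{prop:supp}, $\rho^m_s=\delta_{x_m}$ at all earlier times. Since $\rin^m$ is not a Dirac mass, the limit is defined on $(-\infty,0]$. Take $\varphi=|\cdot-x_m|^2$ near $x_m$ in \eqref{weak}. This gives $\int|c-x_m|^2\eta^m_s(dc)=0$ for almost all $s<0$. Hence $x_m\in\BR_m(\bx_{-m})$ for all $m$, so $\bx$ is a pure NE, a contradiction.
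\end{proof}

Our main result identifies the limit and holds on a polynomially long time interval.

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A4} and \eqref{regime}, with arbitrary $\lambda,\sigma>0$. Let $1\le q<p$ and $0<\theta<p/q-1$, and let $T_N\le N^\theta$ tend to infinity, however slowly. Then
\[
\max_{T_N\le nh\le N^\theta}\ \sum_{m=1}^M\Big(W_1(\pi^m_n,\pi^*_m)+W_q(\mu^m_n,S_m)\Big)\longrightarrow0\qquad\text{in probability.}
\]
For $q=1$, every $\theta<2\lambda/\sigma^2$ is allowed.
\end{thm}

\begin{rmk}
The condition $2\lambda>\sigma^2$ of \cite{CHQ} says exactly that $S_m$ has finite variance. Under it we may take $q=2$. The variance function monitored in \cite{CHQ} then settles at a level that measures how mixed the equilibrium is:
\[
\sum_m\frac1N\sum_i|X^{m,i}_n-x^*_m|^2\longrightarrow\frac{\sigma^2}{2\lambda-\sigma^2}\sum_{m,k}v_{m,k}.
\]
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
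It suffices to show that every good sequence has a subsequence along which the maximum tends to zero. Pass to a subsequence as in \eqref{start}, with limit $\rho$. The function $t\mapsto\Gamma(\rho^m_t)$ is continuous and positive, and it tends to $\Gamma(S_m)>0$ by Proposition \ref{prop:liou}. Hence
\[
\gamma:=\tfrac12\min_m\inf_{t\ge0}\Gamma(\rho^m_t)>0,\qquad\Gamma(S_m)\ge2\gamma .
\]
Let $\tau'$ be the smaller of $\tau$ and the first $n$ with $\min_m\Gamma(\mu^m_n)<\gamma$. By \eqref{start}, $\tau'h\to\infty$.

Take any $n_N\le\tau'$ with $n_Nh\to\infty$. Every limit given by Proposition \ref{prop:comp} is defined on $(-\infty,0]$ and satisfies $\Gamma\ge\gamma$ there. By (b) it is a best-response evolution on $(-\infty,0]$. Proposition \ref{prop:liou} and (a) therefore give
\begin{equation}\label{anytime}
W_q(\mu^m_{n_N},S_m)\to0,\qquad W_1(\pi^m_{n_N},\pi^*_m)\to0 .
\end{equation}
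Apply this with $n_N=\tau'$. Since $\Gamma(S_m)\ge2\gamma$, we get $\min_m\Gamma(\mu^m_{\tau'})>\gamma$, and thus $\tau'=\tau$, for large $N$. Now (c) applies and gives $(\tau+1)h>N^\theta$. So every $n$ with $nh\le N^\theta$ satisfies $n\le\tau'$. We conclude by choosing for $n_N$ in \eqref{anytime} a step at which the maximum is attained.
\end{proof}

The proof also shows that $\PP((\tau+1)h>N^\theta)\to1$.

\begin{rmk}\label{rmk:hybrid}
If some $v_{m,k}$ vanish, read the corresponding factors of \eqref{student} as Dirac masses. Proposition \ref{prop:liou} and \eqref{start} remain valid. So for each $\varepsilon>0$ there is $T$ such that, for every fixed $T'>T$, the sum in Theorem \ref{thm:main} is at most $\varepsilon$ for $T\le nh\le T'$, with probability tending to one. Positive variances are used only to reach long times.
\end{rmk}

\subsection{Lifetime of the equilibrium}

The range of $\theta$ in Theorem \ref{thm:main} is optimal for every $q$. We also consider a weaker error, which sees distant particles only through their effect on the means. With $d_{\rm BL}$ the bounded Lipschitz distance, put
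\[
\mathcal D_n:=\sum_m\big(d_{\rm BL}(\mu^m_n,S_m)+|M^m_n-x^*_m|\big)\le2\sum_mW_q(\mu^m_n,S_m).
\]
Let $T^\varepsilon$ be the first time $nh\ge\log N$ with $\mathcal D_n>\varepsilon$, and let $T^\varepsilon_q$ be the first time $nh\ge\log N$ with $\sum_mW_q(\mu^m_n,S_m)>\varepsilon$. We need a lemma on large excursions, which is proved in the Appendix.

\begin{lem}\label{lem:exc}
Let $\hat c_n\in[-R-1,R+1]$ be adapted, and let
\[
Y^i_{n+1}=Y^i_n+(Y^i_n-\hat c_n)\big(-\lambda h+\sigma\sqrt h\,\xi^i_{n+1}\big),\qquad i\in[N],
\]
where the $\xi^i_{n+1}$ are standard Gaussians, independent of each other and of the past. The following estimates are uniform in $\hat c$ and in the initial positions.
\begin{enumerate}[label=(\roman*)]
\item Fix $a_0>0$ and $\beta>\beta'>1/p$, and put $H:=\lceil2\beta\log N/(p\sigma^2h)\rceil$. If $|Y^i_0|\ge32(R+1)$ for at least $a_0N$ indices $i$, then $\PP(\max_i|Y^i_H|\ge N^{\beta'})\ge N^{1-p\beta+o(1)}$.
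\item Fix $\beta'>1$. If $\max_i|Y^i_0|\ge N^{\beta'}$, then the probability that $|N^{-1}\sum_iY^i_n|\le R+1$ for all $n\le L$ tends to zero.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:life}
Assume \ref{A1}--\ref{A4} and \eqref{regime}. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $q\in[1,p)$,
\[
\frac{\log T^\varepsilon}{\log N}\longrightarrow\frac{2\lambda}{\sigma^2},\qquad\frac{\log T^\varepsilon_q}{\log N}\longrightarrow\frac pq-1\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:main}. For the upper bounds, note that $S_m$ has full support. So there are $\varepsilon_0,a_0>0$ such that $\mathcal D_n\le2\varepsilon_0$ implies three things: all means lie in $Q_+$; $\underline\Rg^m_n\le\TE_\infty/2$ for all $m$; and at least $a_0N$ particles of swarm $1$ have first coordinate above $32(R+1)$. Let $\zeta$ be the first $n$ with $nh\ge\log N$ and $\mathcal D_n>2\varepsilon_0$. Then $T^\varepsilon,T^\varepsilon_q\le\zeta h$. Fix $\Theta>p/q-1$, and choose $\beta>\beta'>1/q$ with $p\beta-1<\Theta$.

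We first claim that
\begin{equation}\label{chizeta}
\PP(\chi<\zeta,\ \chi h\le2N^\Theta)\to0 .
\end{equation}
With probability tending to one, $\chi h\ge\tau h\ge\log N$. Also, by Lemma \ref{lem:conc}(i) with $s=1$, all particles have norm at most $N^{\Theta+2}$ up to step $\min(\chi,2N^\Theta/h)$, with probability tending to one. If the event in \eqref{chizeta} occurs as well, then $\mathcal D_\chi\le2\varepsilon_0$. Particles outside $Q$ then have normalized weight at most $e^{-\alpha\TE_\infty/2}$. Hence $\dist(c^m_\chi,Q)\le N^{\Theta+3}e^{-\alpha\TE_\infty/2}<1$ for all $m$, contrary to the definition of $\chi$. This proves \eqref{chizeta}.

Up to step $\chi$, the first coordinates of swarm $1$ follow the recursion of Lemma \ref{lem:exc} with $\hat c_n=(c^1_n)_1\mathbf 1_{n<\chi}$. The time interval $[\log N,N^\Theta]$ contains $N^{\Theta+o(1)}$ consecutive blocks of $H$ steps. Part (i) of the lemma applies, conditionally on the past, to each block that starts before $\min(\zeta,\chi)$. So the probability that $\min(\zeta,\chi)h>N^\Theta$ and that no block ends with such a coordinate of modulus at least $N^{\beta'}$ is at most
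\[
\big(1-N^{1-p\beta+o(1)}\big)^{N^{\Theta+o(1)}}\to0 .
\]
Together with \eqref{chizeta}, this leaves two alternatives, up to an event of vanishing probability. Either $\zeta h\le2N^\Theta$, or $\min(\zeta,\chi)h>2N^\Theta$ and $\max_i|(X^{1,i}_n)_1|\ge N^{\beta'}$ for some $nh\in[\log N,N^\Theta]$.

In the second case, comparing $q$-th moments gives $W_q(\mu^1_n,S_1)\ge N^{\beta'-1/q}-C$. So $T^\varepsilon_q\le2N^\Theta$ in both cases. If $q=1$, then $\beta'>1$. Part (ii) of the lemma, applied at the first such step $n$, shows that the second case has vanishing probability, because the means lie in $Q_+$ from step $n$ until just before $\zeta$. Hence $\PP(T^\varepsilon\le2N^\Theta)\to1$ for every $\Theta>p-1=2\lambda/\sigma^2$.
\end{proof}

\section{Examples}\label{sec3}

\subsection{A one-dimensional example}

Let $M=2$, $d=1$ and
\begin{equation}\label{pennies}
\TE_1(x_1;x_2)=(x_1^2-1)^2+x_1x_2,\qquad\TE_2(x_2;x_1)=(x_2^2-1)^2-x_1x_2 .
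\end{equation}
Against a nonzero mean, all best responses of player $1$ have the opposite sign, and all best responses of player $2$ have the same sign. So both means vanish in any mixed NE. The only one is therefore $\pi^*_1=\pi^*_2=\frac12(\delta_{-1}+\delta_1)$, and there is no pure NE.

By Proposition \ref{prop:zs} below, \ref{A1}--\ref{A4} hold. Each consensus point spends half of its time near $1$ and half near $-1$, and each swarm approaches the density proportional to $(1+x^2)^{-1-\lambda/\sigma^2}$. For the values $\lambda=5.5$ and $\sigma=1$ used in \cite{CHQ}, this density has variance $1/10$, and the exit time is $N^{11+o(1)}$.

The mean-field model of \cite{CHQ} predicts something else. For centered Gaussian initial data and \emph{every} $\alpha$, it is solved by
\[
X^m_t=X^m_0\exp\big(-(\lambda+\sigma^2/2)t+\sigma B^m_t\big),
\]
since the means and consensus points of these symmetric laws vanish. This is the only solution by \cite[Theorem 1.2]{HW}, which applies after adding to each cost the fourth power of the opponent's variable, a change that does not affect the consensus points. The mean-field swarms thus collapse exponentially fast to the origin, where each player sits at a strict local \emph{maximum} of its own cost. Taking the mean-field limit first and $\alpha\to\infty$ afterwards does not describe the algorithm in the regime \eqref{regime}.

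\subsection{Zero-sum games with non-convex private costs}

For arbitrary $M\ge2$ and $d\ge1$, consider
\begin{equation}\label{zs}
\TE_m(x_m;\bx_{-m})=f_m(x_m)+\sum_{j\ne m}x_m\cdot A_{mj}x_j,\qquad A_{jm}=-A_{mj}^{\top}.
\end{equation}
Subtracting $\frac1{M-1}\sum_{j\ne m}f_j(x_j)$ from each $\TE_m$ makes the game zero-sum without changing the algorithm.

\begin{proposition}\label{prop:zs}
Let each $f_m$ be continuous with $f_m(x)/|x|^2\to\infty$ as $|x|\to\infty$, and let each block row $(A_{mj})_{j\ne m}$ have rank $d$. Suppose that \eqref{zs} has a unique mixed NE $\pi^*$, and that every coordinate has positive variance under every $\pi^*_m$. Then \ref{A1}--\ref{A4} hold for all large $R$. In particular, Theorems \ref{thm:main} and \ref{thm:life} apply to any non-degenerate Gaussian initialization, and the consensus points sample $\pi^*$.
\end{proposition}

\begin{proof}
For $R$ large, $x\notin Q$ and $\by\in Q_+^{M-1}$, we have $\TE_m(x;\by)\ge f_m(x)-C|x|^2\ge\TE_m(0;\by)+1$. This gives \ref{A1}. The map $x\mapsto\nabla_{\by}\TE_m=(A_{mj}^\top x)_{j\ne m}$ is injective, which gives \ref{A2}. A profile is a mixed NE exactly when each of its measures is carried by the best responses to the means of the others. Taking $R$ so large that all $\pi^*_m$ are supported in $Q$, we see that the vector $\bx^*$ of their means is the only rest point of \eqref{BRD}, and that \ref{A4} holds.

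For \ref{A3} we apply the duality-gap argument of Hofbauer and Sorin \cite{HS} to the convex envelope. Let $A=(A_{mj})$ with $A_{mm}=0$, and let $F(\bz)=\sum_mf_m(z_m)$. On $Q^M$ define
\[
\check F(\bx):=\min_\pi\pi(F),\qquad G(\bx):=\min_{\bz\in Q^M}\big(F(\bz)+\bz\cdot A\bx\big),\qquad V:=\check F-G,
\]
where $\pi$ ranges over the probability measures on $Q^M$ with mean $\bx$. The function $\check F$ is bounded, convex and lower semicontinuous, and $G$ is Lipschitz. The minimizers in the definition of $G(\bx)$ form the set $\prod_m\BR_m(\bx_{-m})$. Since $\bx\cdot A\bx=0$, we have $V\ge0$, with equality exactly at the rest point $\bx^*$.

Let $\bx(t)$ solve \eqref{BRD} and put $\bz(t):=\bx(t)+\dot\bx(t)$. For almost every $t$, we have $G(\by)\le\check F(\bz(t))+\bz(t)\cdot A\by$ for all $\by\in Q^M$, with equality at $\by=\bx(t)$. Hence, almost everywhere,
\[
\tfrac d{dt}G(\bx)=\bz\cdot A(\bz-\bx)=-\bz\cdot A\bx=\check F(\bz)-G(\bx).
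\]
Integrating this equation and $\dot\bx=\bz-\bx$ gives
\[
G(\bx(t))=e^{-t}G(\bx(0))+\int_0^te^{s-t}\check F(\bz(s))\,ds,\qquad\bx(t)=e^{-t}\bx(0)+\int_0^te^{s-t}\bz(s)\,ds .
\]
Jensen's inequality now yields $V(\bx(t))\le e^{-t}V(\bx(0))$. Since $V$ is bounded and lower semicontinuous and vanishes only at $\bx^*$, \ref{A3} follows.
\end{proof}

\section{Conclusion}

The consensus-based algorithm for multiplayer games remains meaningful when the game has no pure NE. Under the stability and non-degeneracy conditions above, its answer is the record of its recent consensus points, which is available at no extra cost. The switching of these points sustains Student-distributed swarms, and the tails of the swarms determine how long the equilibrium lasts.

Our compactness argument gives no rate for the error in Theorem \ref{thm:main}. For costs that are not affine in the opponents, the limit is the population equilibrium of Remark \ref{rmk:ass}, and we do not claim that it is a mixed NE. Equilibria with some deterministic coordinates are covered only on bounded time intervals (Remark \ref{rmk:hybrid}). We also leave open whether the swarms recover after the first exit, and how far the lower bound on $\alpha$ in \eqref{regime} can be reduced.

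\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
\textbf{One step.} Let $c\in Q_+$ and $x'=x+\diag(x-c)Z$, where $Z_k=-\lambda h+\sigma\sqrt h\,\xi_k$. Then $|x'-x|\le C_0\langle x\rangle|Z|$. Let $\varphi$ satisfy $|\nabla^j\varphi|\le C\langle x\rangle^{s-j}$ for $0\le j\le3$ and some $s\ge0$. The remainder in the second-order Taylor expansion of $\varphi(x')$ about $x$ is at most $C\langle x\rangle^s|Z|^3$ if $C_0|Z|\le\frac12$. Otherwise, bounding each term separately, it is at most $C\langle x\rangle^s|Z|^{s+3}$. Therefore
\begin{equation}\label{onestep}
|\EE\varphi(x')-\varphi(x)-h\LL_c\varphi(x)|\le Ch^{3/2}\langle x\rangle^s.\tag{A.1}
\end{equation}
In one dimension, $\LL_c\langle x\rangle^s=\big(\frac{\sigma^2}2s(s-p)+o(1)\big)\langle x\rangle^s$ as $|x|\to\infty$, uniformly in bounded $c$. Applying \eqref{onestep} to each coordinate, we find for $1\le s<p$ constants $a_s,b_s>0$ such that, for small $h$,
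\begin{equation}\label{lyap}
\EE U_s(x')\le(1-a_sh)U_s(x)+b_sh.\tag{A.2}
\end{equation}
If $\varphi\in C_c^\infty$ or $\varphi=U_r$, then $|\varphi(x')-\varphi(x)|\le C\langle x\rangle^r(1+|Z|)^{r-1}|Z|$. So for each $\ell\ge2$,
\begin{equation}\label{incr}
\|\varphi(x')-\varphi(x)\|_{L^\ell}\le C\sqrt h\,U_r(x).\tag{A.3}
\end{equation}

\textbf{Part (i).} By \eqref{lyap}, $U_s(X^{m,i}_{n\wedge\chi})+b_s(T-(n\wedge\chi)h)$ is a nonnegative supermartingale for $nh\le T$. Apply the maximal inequality and sum over $m$ and $i$.

\textbf{Part (iii).} For $\varphi$ as in \eqref{incr}, let
\[
\Delta_{n+1}:=\mathbf 1_{n<\tau}\big(\mu^m_{n+1}(\varphi)-\EE[\mu^m_{n+1}(\varphi)\mid\mathcal F_n]\big).
\]
For martingale differences $D_j$, the inequalities of Burkholder and Minkowski give $\|\max_k|\sum_{j\le k}D_j|\|_{L^\ell}^2\le C_\ell\sum_j\|D_j\|_{L^\ell}^2$. Given $\mathcal F_n$, the particles move independently. Using this inequality over $i$, together with \eqref{incr} and \eqref{stop1}, we obtain
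\[
\EE[|\Delta_{n+1}|^\ell\mid\mathcal F_n]^{2/\ell}\le\mathbf 1_{n<\tau}\frac{Ch}{N^2}\sum_iU_r(X^{m,i}_n)^2\le CKhN^{-\nu}.
\]
Using it again over a block of $L$ steps, the largest partial sum of the $\Delta_j$ in the block has $L^\ell$ norm at most $CN^{-\nu/2}$. There are at most $N^\theta+1$ blocks. Taking $\ell>4\theta/\nu$, Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{mart}
\Big|\sum_{n<j\le n'}\Delta_j\Big|\le3N^{-\nu/4}\qquad\text{whenever }0\le n'-n\le L.\tag{A.4}
\end{equation}
Together with \eqref{onestep} for $s=0$, this proves (iii).

\textbf{Part (ii).} Set $K:=\max_m\rin^m(U_r)+b_r/a_r+1$ and take $\varphi=U_r$. By \eqref{lyap}, for $n\le\tau$,
\[
\mu^m_n(U_r)\le\mu^m_0(U_r)+\frac{b_r}{a_r}+\Big|\sum_{j\le n}(1-a_rh)^{n-j}\Delta_j\Big| .
\]
Under \eqref{mart}, summation by parts on each block bounds the last term by $CN^{-\nu/4}\sum_{k\ge0}e^{-a_rk}$. The law of large numbers for $\mu^m_0(U_r)$ then gives the first condition in \eqref{stop1}. For the second, use \eqref{exponents} to choose $s\in(r,p)$ with $(1+\theta)r<(1-\nu)s$. Since $U_r^{s/r}\le CU_s$, part (i) bounds the probability of failure by $CN^{1+\theta-(1-\nu)s/r}$, which tends to zero.
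\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:supp}]
We drop the index $m$. Let $\varepsilon\in(0,1)$, $g(y):=(1-y^2/\varepsilon^2)_+$ and $\phi:=g^4\in C_c^3(\R)$. Suppose that $0\le a\le C_1$ and $|b|\le C_1\sqrt a$. Where $g>0$, we have $g'^2=4(1-g)/\varepsilon^2$ and $g''=-2/\varepsilon^2$. Young's inequality gives $4|b|g^3|g'|\le3\sigma^2ag^2g'^2+\frac{4C_1^2}{3\sigma^2}g^4$. Since $12-16g\ge-6g^2$, it follows that
\begin{equation}\label{bump}
b\phi'+\frac{\sigma^2}2a\phi''\ge\frac{\sigma^2a}{\varepsilon^2}g^2(12-16g)-\frac{4C_1^2}{3\sigma^2}g^4\ge-\vartheta\phi,\qquad\vartheta:=\frac{6\sigma^2C_1}{\varepsilon^2}+\frac{4C_1^2}{3\sigma^2}.\tag{A.5}
\end{equation}

Let $z:[s,t]\to\R^d$ be a Lipschitz path such that, for almost every $u$,
\begin{equation}\label{path}
\dot z(u)=0\qquad\text{or}\qquad|(z(u)-\bar\eta_u)_k|\ge2\varepsilon\ \text{ for all }k.\tag{A.6}
\end{equation}
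Put $\Phi_u(x):=\prod_k\phi(x_k-z_k(u))$. The map $u\mapsto\Phi_u$ is Lipschitz in $C^2$, with supports in a fixed compact set. By \eqref{weak}, $u\mapsto\rho_u(\Phi_u)$ is therefore Lipschitz, with derivative $\rho_u\big(\partial_u\Phi_u+\int\LL_c\Phi_u\,\eta_u(dc)\big)$. The $k$-th coordinate contributes the left side of \eqref{bump}, multiplied by the other factors of $\Phi_u$, with
\[
a=\int(x-c)_k^2\,\eta_u(dc)\ge(x-\bar\eta_u)_k^2,\qquad b=-\lambda(x-\bar\eta_u)_k-\dot z_k(u).
\]
On $\supp\Phi_u$, condition \eqref{path} gives $a\ge\varepsilon^2$ whenever $\dot z(u)\ne0$. So \eqref{bump} applies with some $C_1$, and
\[
\rho_t(\Phi_t)\ge e^{-d\vartheta(t-s)}\rho_s(\Phi_s).
\]
Taking a constant path at a point of $\supp\rho_s$ and letting $\varepsilon\to0$ proves the first assertion.

Now let $\Gamma(\rho_s)>0$ and $y\in Q$. For some $e\in\{-1,1\}^d$, the set
\[
E:=\{u\in[s,t]:e_k(y-\bar\eta_u)_k\ge0\text{ for all }k\}
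\]
has positive measure. Choose $z^0\in\supp\rho_s$ with $\psi_e(z^0)>0$, and move from $z^0$ to $y+2\varepsilon e$ only during $E$:
\[
z(u):=z^0+\frac{|E\cap[s,u]|}{|E|}\,(y+2\varepsilon e-z^0).
\]
Both endpoints satisfy $e_k(z-y)_k\ge2\varepsilon$ for all $k$, and hence so does the whole path. Thus \eqref{path} holds, and $\supp\rho_t$ contains a point within $3\varepsilon$ of $y$ in the maximum norm. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exc}]
Fix $i$, and write $Y_n=Y^i_n$ and $Z_n=-\lambda h+\sigma\sqrt h\,\xi^i_n$. As long as $|Y_n|\ge2(R+1)$, we have
\[
Y_{n+1}=Y_n(1+w_nZ_{n+1}),\qquad w_n:=1-\hat c_n/Y_n\in[\tfrac12,\tfrac32].
\]

\textbf{Part (i).} Let $|Y_0|\ge32(R+1)$, $t:=Hh$ and $B^i:=\sqrt h\sum_{n=1}^H\xi^i_n$. Note that $p\sigma^2t/2=\beta\log N+o(1)$. Define
\[
d\tilde\PP:=\exp\big(p\sigma B^i-p^2\sigma^2t/2\big)\,d\PP .
\]
Under $\tilde\PP$, given the past, $Z_{n+1}$ is Gaussian with mean $(\lambda+\sigma^2)h$ and variance $\sigma^2h$. For such a variable $Z$, uniformly in $w\in[\frac12,\frac32]$ and for small $h$,
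\begin{align*}
\tilde\EE|1+wZ|^{-1/4}&=1-\tfrac{hw}4\big(\lambda+\sigma^2-\tfrac58w\sigma^2\big)+o(h)\le e^{-\lambda h/12},\\
\tilde\EE\log|1+wZ|&=h\big(p\sigma^2/2+O(|w-1|)+o(1)\big),\qquad\tilde\EE\log^2|1+wZ|=O(h).
\end{align*}
These follow from Taylor expansion on $\{|wZ|\le\frac12\}$. The complement contributes an amount exponentially small in $1/h$, because the singularities are integrable.

By the first estimate, $|Y_n|^{-1/4}e^{\lambda nh/12}$, stopped when $|Y_n|<2(R+1)$, is a $\tilde\PP$-supermartingale. With probability at least $\frac12$ it never exceeds twice its initial value. On this event $|Y_n|\ge2(R+1)e^{\lambda nh/3}$ for all $n\le H$, so the stopping does not occur and $h\sum_n|w_n-1|\le C$. The martingale part of the stopped process $\log|Y_n|$ has variance $O(t)$. By Chebyshev's inequality, $\log|Y_H|\ge(\beta-o(1))\log N$ with $\tilde\PP$-probability at least $\frac12-o(1)$.

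Let $D_i:=\{|B^i-p\sigma t|\le t^{2/3}\}$ and $E_i:=D_i\cap\{|Y^i_H|\ge N^{\beta'}\}$. Then $\tilde\PP(E_i)\ge\frac13$ for large $N$, and $d\PP/d\tilde\PP=N^{-p\beta+o(1)}$ on $D_i$. So $\PP(E_i)$ and $\PP(D_i)$ both equal $N^{-p\beta+o(1)}$. The events $D_i$ depend only on the individual noises, so they are independent under $\PP$. Summing over the admissible indices,
\[
\PP\Big(\bigcup_iE_i\Big)\ge\sum_i\PP(E_i)-\sum_{i<j}\PP(D_i)\PP(D_j)\ge N^{1-p\beta+o(1)}-N^{2(1-p\beta)+o(1)} .
\]
Since $p\beta>1$, this proves (i).

\textbf{Part (ii).} Choose $i$ with $|Y^i_0|\ge N^{\beta'}$. Under $\PP$, the same expansion gives $\EE|1+wZ|^{-1/4}\le e^{Ch}$. By the maximal inequality, $|Y^i_n|\ge N^{(1+\beta')/2}$ for all $n\le L$, with probability tending to one. Let $E$ be the event that this holds and that the mean $\bar Y_n$ stays in $[-R-1,R+1]$ for all $n\le L$. It remains to show that $\PP(E)\to0$.

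We have $\bar Y_{n+1}-\bar Y_n=\lambda h(\hat c_n-\bar Y_n)+\Delta_{n+1}$, where $\Delta_{n+1}$ is conditionally a centered Gaussian. On $E$, its conditional variance is at least $\frac14\sigma^2hN^{\beta'-1}$, and the sums $\Sigma_n:=\sum_{j\le n}\Delta_j$ satisfy $|\Sigma_n|\le K_0:=2(R+1)(1+2\lambda)$. The function $\Psi(x):=\min(x^2,9K_0^2)$ obeys
\[
\tfrac12\big(\Psi(x+u)+\Psi(x-u)\big)-\Psi(x)\ge\min(u^2,K_0^2)\qquad\text{for }|x|\le K_0,\ u\in\R,
\]
as one checks separately for $|u|\le2K_0$ and $|u|>2K_0$. Let $n_*$ be the smaller of $L$ and the first $n$ with $|\Sigma_n|>K_0$. By the symmetry of the increments,
\[
9K_0^2\ge\EE\Psi(\Sigma_{n_*})\ge\EE\sum_{n<n_*}\EE\big[\min(\Delta_{n+1}^2,K_0^2)\mid\mathcal F_n\big]\ge C^{-1}\,\PP(E)\,L\min(hN^{\beta'-1},1).
\]
Since $L\min(hN^{\beta'-1},1)\ge\min(N^{\beta'-1},1/h)\to\infty$, we conclude that $\PP(E)\to0$.
\end{proof}

\end{document}
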